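# When Can Polyak Steps Replace the Learning-Rate Sweep? A Momentum Threshold at 1/3 for Schedule-Free SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak step sizes for Schedule-Free SGD (Oikonomou et al., 2025) are meant to replace a learning-rate sweep. Their analysis matches the worst-case *bound* of the tuned method, whereas a sweep returns its best *actual* run. We determine how closely the actual run can be matched on every convex Lipschitz problem, up to its noise floor, at the cost of one run of length $T$. The answer depends on the momentum $\beta$, which plays no role in the worst-case rate. For $\beta<1/3$, a new anytime Polyak method loses only a constant factor. For $\beta>1/3$, every algorithm loses a polynomial factor, even with exact gradients and the optimal value. The best factor is $T^{\beta/(1-\beta)-1/2+o(1)}$ for $1/3\le\beta\le1/2$, and $T^{1/2+o(1)}$ beyond.

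## 1 Introduction

Our goal is to minimize $f(x)=\mathbb E_\zeta[f_\zeta(x)]$ over $\mathbb R^d$, where every $f_\zeta$ is convex and $G$-Lipschitz. Fix a minimizer $x_\star$, and let $f^\star=f(x_\star)$ and $D=\|x_0-x_\star\|$. At a kink, $\nabla$ denotes a subgradient.

Schedule-Free SGD (Defazio et al., 2024), with learning rate $\gamma$ and momentum $\beta\in[0,1)$, starts from $z_{-1}=x_0$ and iterates
$$
y_t=(1-\beta)z_{t-1}+\beta x_t,\qquad z_t=z_{t-1}-\gamma\nabla f_{\zeta_t}(y_t),\qquad x_{t+1}=\frac{t\,x_t+z_t}{t+1}.\tag{SF}
$$
We write $x_T^\gamma$ for its output. The expected error is $O(D^2/(\gamma T)+\gamma G^2)$ for every $\beta$, and we call $\gamma G^2$ the *noise floor*.

Oikonomou et al. (2025) replace $\gamma$ by a Polyak step that uses the values $f_\zeta(x_\star)$. They prove an anytime $O(GD/\sqrt T)$ rate, which is the minimum of the bound above over $\gamma$. Their experiments with an Adam variant support a stronger claim: one Polyak run is as good as the winner of a sweep. Defazio (2026) reports similar findings. The claims differ because the winner of a sweep can be far better than its bound.

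We ask when the stronger claim can be a theorem. With exact gradients, define
$$
\mathrm{Tuned}_T(f)=\inf_{\gamma>0}\big\{f(x_T^\gamma)-f^\star+\gamma G^2\big\}.
$$
This is always $O(GD/\sqrt T)$, and it can be as small as $O(GD/T)$. Section 4 shows that the term $\gamma G^2$ cannot be dropped.

Consider randomized algorithms that know $G$ and $f^\star$ and make $T$ exact value-and-gradient queries. The *price of skipping the sweep*, $\Pi_\beta(T)$, is the infimum of the numbers $\Pi$ for which such an algorithm guarantees
$$
\mathbb E f(\hat x)-f^\star\le\Pi\cdot\mathrm{Tuned}_T(f)
$$
for every convex $G$-Lipschitz $f$ with a minimizer, in every dimension.

> **Theorem 1.1.** For fixed $\beta$ and $T\to\infty$, the price $\Pi_\beta(T)$ is as in Table 1.

**Table 1.** The price of skipping the sweep.

| Momentum | $\Pi_\beta(T)$ |
|---|---|
| $0\le\beta<1/3$ | $O(1)$ |
| $1/3\le\beta\le1/2$ | $T^{\frac{\beta}{1-\beta}-\frac12+o(1)}$ |
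| $1/2<\beta<1$ | between $\Omega(\sqrt T/\ln T)$ and $O(\sqrt T)$ |

### 1.1 Main Contributions

**A Polyak method that competes with actual runs.** We apply Polyak steps to all checkpoints of a pilot run, sharing one gradient among them. For $\beta<1/3$, the resulting method matches every learning rate and every horizon at once (Theorem 3.2). The existing Schedule-Free Polyak rule loses a factor $\Omega(\sqrt T)$ for every $\beta>0$ (Proposition 2.1).

**A matching lower bound for all algorithms.** For $\beta>1/3$, a tuned run can amplify a direction that is expensive to discover, and so reach a minimizer that no cheaper algorithm finds (Theorem 4.1). Earlier lower bounds on the price of adaptivity rely on sampling noise and unknown problem constants (Appendix A). Ours uses neither.

**The mechanism.** Two runs of (SF) separate like $\sqrt t$ through discretization, and like $t^{\beta/(1-\beta)}$ through momentum (Lemma 2.2). The two exponents cross at $\beta=1/3$.

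## 2 Polyak Steps Along a Pilot Run

Throughout, $\alpha=1-\beta$, $\lambda=\beta/\alpha$, and $[a]_+=\max\{a,0\}$.

### 2.1 Background: The Schedule-Free Polyak Step

Given $g_t=\nabla f_{\zeta_t}(y_t)$, define the truncated model
$$
h_t(z)=\big[f_{\zeta_t}(y_t)-f_{\zeta_t}(x_\star)+\langle g_t,z-y_t\rangle\big]_+ .\tag{1}
$$
The rule SF-SPS$_+$ of Oikonomou et al. (2025) uses the learning rate $h_t(z_{t-1})/\|g_t\|^2$ in (SF). It does not attain our benchmark.

> **Proposition 2.1.** Let $\beta\in(0,1)$. For all large $T$ there is a polyhedral convex $f$ on which SF-SPS$_+$ has $f(x_T)-f^\star=\Omega(\beta^2\sqrt T)\cdot\mathrm{Tuned}_T(f)$.

### 2.2 How Far Apart Can Two Runs Be?

A run with rate $\eta$ can stand in for a run with rate $\gamma$ if the two are close when their accumulated step sizes agree. Define $\Lambda_T\ge1$ by
$$
\Lambda_T^2=\min\Big\{T,\ T^{[2\lambda-1]_+}+\int_1^T b^{2\lambda-2}\,db\Big\}.
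$$
For $\beta<1/3$ we have $\Lambda_T^2\le1+1/(1-2\lambda)$. At $\beta=1/3$ we have $\Lambda_T^2=1+\ln T$. For $\beta>1/3$ we have $\Lambda_T=O(T^{\min\{\lambda,1\}-1/2})$.

> **Lemma 2.2.** Let $\gamma,\eta>0$ and $i=\lceil\gamma T/\eta\rceil$. Two runs of (SF) from $x_0$ with independent samples satisfy
> $$\mathbb E\|x_T^\gamma-x_i^\eta\|^2\le20\,\Lambda_T^2G^2\max\{\gamma,\eta\}\,\eta i .$$

### 2.3 The Method

By Lemma 2.2, the output of the best run lies near some checkpoint of a sufficiently long pilot run. We do not know which checkpoint, so we start a Polyak method at each one and combine them in a binary tree.

**Algorithm 1: $\mathrm{Polish}(\eta,n,N,\Lambda)$, where $n=2^H\le N$.**

1. Run (SF) from $x_0$ with rate $\eta$ for $n$ steps. Place $z^i=x_i^\eta$ at leaf $i$ of a complete binary tree. Set $L^v=0$ at every node $v$, and set $\hat\eta=\Lambda\eta\sqrt{n/N}$.
2. For $t=1,\dots,N$:
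   - Working upward, let the point of each node at height $k\ge1$ be the average of its children's points $z^v$, with weights proportional to $\exp\big(-L^v/(5\eta G^2\sqrt{2^kn})\big)$.
   - Let $y_t$ be the point of the root. Draw $\zeta_t$, and form $g_t$ and $h_t$ as in (1).
   - Add $h_t(z^v)$ to $L^v$ at every node.
   - Update every leaf by $z^i\leftarrow z^i-\min\{\hat\eta,\ h_t(z^i)/\|g_t\|^2\}\,g_t$, with no move if $g_t=0$.
3. Return $\frac1N\sum_ty_t$.

With exact gradients, a second Polyak rule chooses the pilot rate.

**Algorithm 2.** Set $\hat x_0=x_0$. For $k=0,1,\dots$, stop if $f(\hat x_k)=f^\star$, and otherwise put
$$
\boxed{\eta_k=\frac{f(\hat x_k)-f^\star}{112\,\Lambda G^2}}
$$
Let $\hat x_{k+1}$ be the better of $\hat x_k$ and the output of $\mathrm{Polish}(\eta_k,2^k,2^k,\Lambda)$. When interrupted, return the latest $\hat x_k$.

## 3 Convergence Analysis

The proofs for Sections 2–4 are in Appendix B.

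### 3.1 Stochastic Gradients and a Given Pilot Rate

Let $f^+(x)=\mathbb E_\zeta[f_\zeta(x)-f_\zeta(x_\star)]_+$. It equals $f(x)-f^\star$ in the deterministic case and under interpolation.

> **Theorem 3.1.** For all $\gamma$ and $T$ with $\gamma T\le\eta n$ and $\Lambda_T\le\Lambda$, the output $\hat x$ of Algorithm 1 satisfies
> $$\mathbb E f(\hat x)-f^\star\le2\,\mathbb E f^+(x_T^\gamma)+56\,\Lambda G^2\max\{\gamma,\eta\}\sqrt{n/N}.$$

A single pilot run therefore covers a continuum of learning rates, with no logarithmic loss.

### 3.2 Exact Gradients and All Learning Rates

> **Theorem 3.2.** After $N$ exact queries, the output $\hat x$ of Algorithm 2 satisfies, for all $\gamma>0$ and all $T$ with $\Lambda_T\le\Lambda$,
> $$f(\hat x)-f^\star\le4\big(f(x_T^\gamma)-f^\star\big)+112\,\Lambda\gamma G^2\Big(1+\frac{12T}N\Big).$$

For $\beta<1/3$, the choice $\Lambda^2=1+1/(1-2\lambda)$ works for every $T$. The method then needs no learning rate, horizon or distance estimate. Any structure in $f$ that makes $\mathrm{Tuned}_T(f)$ small is exploited automatically.

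## 4 Lower Bounds

A sweep over $K$ rates costs about $KT$ queries. The next theorem bounds the error of any algorithm that saves a factor $S$ of this cost.

> **Theorem 4.1.** Let $\beta\in(0,1)$ and $0<q<\lambda$. There are $c,C>0$, depending only on $\beta$ and $q$, with the following property. Suppose that
> $$N\ge T\ge C,\qquad S\ge C,\qquad S^{\max\{1,2q-1\}}\le T/\ln^2T,$$
> and let $\Gamma\subset[\gamma,2\gamma]$ be any set of $K\ge SN/T$ learning rates. Then there is a distribution over convex, infinitely differentiable, $G$-Lipschitz functions, all with the same $f^\star$, such that:
>
> **(a)** for each function, some $\gamma'\in\Gamma$ gives $f(x_T^{\gamma'})=f^\star$;
>
> **(b)** every randomized algorithm making $N$ exact queries has, with probability at least $1/2$,
> $$f(\hat x)-f^\star\ge c\,\gamma G^2S^{q-1/2}\sqrt{T/N}.$$

*Proof of Theorem 1.1.* Theorem 3.2 gives $\Pi_\beta(T)\le1456\Lambda_T$. The functions of Theorem 4.1 have $\mathrm{Tuned}_T(f)\le2\gamma G^2$, so taking $N=T$ gives $\Pi_\beta(T)\ge(c/4)S^{q-1/2}$. For $1/3\le\beta\le1/2$, take $S=T/\ln^2T$ and let $q\uparrow\lambda$. For $\beta>1/2$, take the same $S$ and $q=1$. ∎

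Theorem 4.1 has three further consequences.

**The noise floor is necessary.** Take $S=C$. For every $\beta\in(0,1)$, matching the best run within a purely multiplicative factor costs a constant fraction of the whole sweep.

**Small grids suffice at the default momentum.** At $\beta=0.9$, take $q=17/2$. Then any grid of $\lceil T^{1/16}\rceil$ rates in $[\gamma,2\gamma]$ forces the price $\Omega(\sqrt T/\ln T)$. The hard functions have $D\asymp\gamma GT$. The tuned benchmark is thus $O(GD/T)$, while every $T$-query algorithm has expected error $\Omega(GD/(\sqrt T\ln T))$.

**The dependence on the budget is tight.** Theorems 3.1 and 4.1 both decay as $N^{-1/2}$. For $\beta>1/3$, bringing the error down to $O(\mathrm{Tuned}_T(f))$ therefore requires $T^{2\min\{\lambda,1\}-o(1)}$ queries. For $\beta\ge1/2$, this is the cost of almost $T$ full runs.

## 5 Conclusion

At the cost of one run, Polyak steps can match every Schedule-Free learning rate up to its noise floor when $\beta<1/3$. No algorithm can do so when $\beta>1/3$.

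These are query-complexity results. Algorithm 1 stores $O(n)$ vectors, and the hard functions are adversarial and high-dimensional, so they do not contradict the reported experiments. At $\beta=1/3$ a gap of order $\sqrt{\ln T}$ remains. It also remains open to choose the pilot rate at constant cost under sampling noise, and to find the threshold for Adam.

---

# Supplementary Material

## A Related Work on Tuning-Free Optimization

Hazan and Kakade (2019), Carmon and Hinder (2022) and Oikonomou et al. (2025) match tuned worst-case bounds, up to at most logarithmic factors. Carmon and Hinder (2024), Khaled and Jin (2024) and Attia and Koren (2024) show that noise and unknown constants can make this costly. Lawrence et al. (2025) and Kreisler et al. (2026) study ways around that cost. With exact gradients and known $f^\star$, Polyak's rule already attains the worst-case benchmark. To our knowledge, the price of matching the realized error of Schedule-Free SGD has not been determined before.

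For $\beta=0$, Lemma 2.2 is in the spirit of Kobayashi's (1975) comparison of discretizations and of the $\gamma G\sqrt T$ stability bound of Bassily et al. (2020). Attia and Koren (2021) show that Nesterov's method can be exponentially unstable. The instability here is polynomial, and we convert it into a lower bound against all algorithms.

Several of our tools are borrowed. The capped Polyak step and its proximal form appear in Loizou et al. (2021) and Asi and Duchi (2019). Algorithm 1 uses Hedge (Freund and Schapire, 1997), chaining (Gaillard and Gerchinovitz, 2015), and the gradient sharing of MetaGrad (van Erven and Koolen, 2016). The lower bound uses the chains of Nemirovski and Yudin (1983), randomly rotated as in Woodworth and Srebro (2016). Goujaud et al. (2023) fit convex functions to prescribed rotating trajectories of the heavy-ball method.

## B Proofs of the Guarantees and Lower Bounds

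Unrolling (SF) with gradients $g_k$ gives, for $t\ge1$,
$$
x_t=x_0-\gamma\sum_{k<t}\Big(1-\frac kt\Big)g_k,\qquad y_t=x_0-\gamma\sum_{k<t}\Big(1-\frac{\beta k}t\Big)g_k.\tag{2}
$$
In particular, $\|x_{t+1}-x_t\|\le\gamma G$.

### B.1 Auxiliary Lemmas

*Proof of Lemma 2.2.* For the run with rate $\gamma$, let $Z(s)$ be piecewise linear with $Z(\gamma t)=z_{t-1}$. Put $X(s)=\int_0^1Z(as)\,da$ and $Y=\alpha Z+\beta X$. Then $Z$ is $G$-Lipschitz and $X$ is $G/2$-Lipschitz. Since $X(\gamma t)=x_t-(z_{t-1}-z_{-1})/(2t)$ for $t\ge1$,
$$
\|X(\gamma t)-x_t\|\le\gamma G/2,\qquad \|Y(s)-y_t\|\le\gamma G\quad\text{for }s\in[\gamma t,\gamma(t+1)].
$$
On this interval,
$$
\dot Y=-\alpha g_t+\frac\lambda s(Y-X),\qquad \dot X=\frac{Y-X}{\alpha s}.
$$

Use primes for the run with rate $\eta$. Let $\bar\eta=\max\{\gamma,\eta\}$, $U=Y-Y'$ and $W=X-X'$. At time $s$, let $g,g'$ be the current gradients and $y,y'$ the points where they were taken. Convexity and independence give $\mathbb E\langle g-g',y-y'\rangle\ge0$. Hence $\mathbb E\langle g-g',U\rangle\ge-4\bar\eta G^2$.

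For $V=\mathbb E[\|U\|^2+\beta\|W\|^2]$, the cross terms cancel:
$$
\dot V=-2\alpha\,\mathbb E\langle g-g',U\rangle+\frac{2\lambda}s\,\mathbb E\big[\|U\|^2-\|W\|^2\big]\le8\bar\eta G^2+\frac{2\lambda}sV .
$$
The Lipschitz bounds also give $V(s)\le5G^2s^2$. Integrating from $s=\bar\eta$ yields, for $\sigma\ge1$,
$$
V(\bar\eta\sigma)\le8\bar\eta^2G^2\sigma\Big(\sigma^{2\lambda-1}+\int_1^\sigma b^{2\lambda-2}\,db\Big).
$$
Together, these two estimates show that
$$
\mathbb E\|U(s)\|^2\le8\Lambda_T^2G^2\bar\eta\max\{s,\bar\eta\}\qquad\text{for }s\le\bar\eta T .
$$
The equation for $\dot X$ gives $W(s)=\int_0^sU(a)\,d(a/s)^{1/\alpha}$. By Jensen's inequality, $W$ obeys the same bound.

Finally, $\|x_T^\gamma-x_i^\eta\|\le\|W(\gamma T)\|+\frac32\bar\eta G$ and $\max\{\gamma T,\bar\eta\}\le\eta i$. The claim follows from $(\sqrt8+3/2)^2\le20$. ∎

> **Lemma B.1.** In Algorithm 1, let $z_t^i$ be the point of leaf $i$ before update $t$. For every $i$,
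> $$\sum_th_t(y_t)\le2\sum_th_t(z_t^i)+35\,\eta G^2n .$$

*Proof.* Every leaf is updated by the proximal map of $\hat\eta h_t$, which is nonexpansive. So $\|z^i_t-z^j_t\|\le|i-j|\eta G$ at all times. The losses of the two children of a node at height $k$ therefore differ by at most $b_k=2^k\eta G^2$.

That node runs Hedge with rate $\epsilon_k/b_k$, where $\epsilon_k=2^{(k-H)/2}/5$. Subtract the smaller of the two losses in each round. This leaves the weights unchanged and puts the losses in $[0,b_k]$.

Let $\hat L$ be the total weighted shifted loss, and let $L$ be the total shifted loss of either child. Apply $e^{-\epsilon a}\le1-(1-e^{-\epsilon})a$, valid for $a\in[0,1]$, to the total weight:
$$
\tfrac12e^{-\epsilon_kL/b_k}\le e^{-(1-e^{-\epsilon_k})\hat L/b_k},\qquad\text{so}\qquad\hat L\le(1+\epsilon_k)(L+b_k/\epsilon_k).
$$
The subtracted losses are nonnegative, so the last inequality also holds without the shift. By convexity of $h_t$, the node's own loss is at most its weighted loss.

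Compose these inequalities from the root to leaf $i$. The claim follows from $\prod_k(1+\epsilon_k)\le2$ and $\sum_kb_k/\epsilon_k\le17.5\,\eta G^2n$. ∎

### B.2 Proof of Proposition 2.1

Let $b=\beta/4$ and $\epsilon=1/\sqrt{2T}$. On $\mathbb R\times\mathbb R^{T+1}$, take
$$
f(w,u)=\max\big\{w,\ \epsilon(w+b)+\max_iu_i,\ 0\big\},\qquad x_0=(1,0),\qquad G=\sqrt2 .
$$
The oracle returns the gradient of an active affine piece. In any run, all coordinates of $z_t$ are nonincreasing, and some $u_i$ stays equal to zero.

The first Polyak step reaches $(0,0)$. Afterwards, while $w\ge-b/2$, the middle piece is active and the step size is at most $\epsilon b$. Each step lowers the $w$-coordinate of $z$ by at most $\epsilon^2b$. Hence $w\ge-b/2$ throughout, and $f(x_T)\ge\epsilon b/2$.

Now take the constant rate $\gamma=12/(\beta T)$. The gradient is $(1,0)$ until the first time $t_1$ at which $y_t$ has $w\le2\epsilon b$. By (2), $\gamma t_1\to1/(1-\beta/2)\in(1+\beta/2,2)$ as $T\to\infty$. So for large $T$ we have $t_1\le\beta T/6$, and $z_t$ has $w\le-\beta/2$ for $t\ge t_1-1$.

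The $w$-coordinate of $x_T$ is then at most $\beta/6-(1-\beta/6)\beta/2\le-b$. Thus $f(x_T^\gamma)=0$ and $\mathrm{Tuned}_T(f)\le24/(\beta T)$. ∎

### B.3 Proof of Theorem 3.1

Let $u=x_T^\gamma$ come from an independent run, and let $i=\lceil\gamma T/\eta\rceil\le n$. A proximal step $z\mapsto z^+$ satisfies
$$
2\hat\eta\big(h_t(z^+)-h_t(u)\big)\le\|z-u\|^2-\|z^+-u\|^2-\|z-z^+\|^2 .
$$
Also $h_t(z)\le h_t(z^+)+G\|z-z^+\|$. Summing over $t$,
$$
\sum_th_t(z_t^i)\le\sum_th_t(u)+\frac{\|x_i^\eta-u\|^2}{2\hat\eta}+\frac{\hat\eta G^2N}2 .
$$
By convexity, $\mathbb Eh_t(u)\le\mathbb Ef^+(u)$ and $\mathbb Ef(\hat x)-f^\star\le\frac1N\sum_t\mathbb Eh_t(y_t)$. Lemmas 2.2 and B.1 now give
$$
\mathbb Ef(\hat x)-f^\star\le2\,\mathbb Ef^+(u)+\Lambda G^2\big(20\max\{\gamma,\eta\}+\eta\big)\sqrt{n/N}+35\,\eta G^2n/N .
$$
The theorem follows since $n\le N$ and $\Lambda\ge1$. ∎

### B.4 Proof of Theorem 3.2

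Put $\delta_k=f(\hat x_k)-f^\star$ and $e=f(x_T^\gamma)-f^\star$. Let $b=2e+56\Lambda G^2\gamma$ and $B=224\Lambda G^2\gamma T$.

If $\eta_k2^k\ge\gamma T$, Theorem 3.1 gives $\delta_{k+1}\le b+\delta_k/2$. Otherwise the definition of $\eta_k$ gives $\delta_{k+1}\le\delta_k\le B/2^{k+1}$. Since $\delta_0\le e+\gamma G^2T$, induction yields $\delta_k\le2b+B/2^k$.

Computing $\hat x_k$ takes at most $3\cdot2^k$ queries. After $N$ queries the current index therefore has $2^k>N/6$, which gives the stated bound. ∎

### B.5 Proof of Theorem 4.1

The construction sends each learning rate into its own chain of $m$ hidden directions. One chain ends in a spiral, which momentum amplifies from radius about $\sqrt m$ to radius about $R$. The spiral then carries the run a distance of order $R$ along a nearly flat valley. An algorithm that misses this chain must descend the valley unaided.

#### Step 0: Normalization

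Under the rescaling $f\mapsto\gamma(G/4)^2f(4\,\cdot/(\gamma G))$, it suffices to treat $G=4$, $x_0=0$ and $\Gamma=\{\gamma_1,\dots,\gamma_K\}\subset[1,2]$. Implied constants depend only on $\beta$ and $q$. For any sequence, write $\Delta a_t=a_t-a_{t-1}$. Set
$$
m=2\Big\lceil\frac{10T}S\Big\rceil,\quad R=\sqrt m\Big(\frac Tm\Big)^q,\quad \nu=\max\Big\{\frac1{\sqrt m},\frac RT\Big\},\quad\vartheta=\frac1{\ln(1+12T)},\quad t_0=\frac{\beta T}{48}.
$$
Then $R\asymp S^{q-1/2}\sqrt T$, $Km\ge20N$, and $\nu\lesssim1/\ln T$. By taking $C$ large, we may assume that $m+2\le t_0/2$, and that $\nu$ and $\nu^2/\vartheta$ are as small as we need.

#### Step 1: The spiral

Let $\xi=q+\mathrm i\omega$. Since $q<\lambda$, we can fix $\omega$ so large that
$$
\operatorname{Re}\big[-\xi(1+\xi)\overline{(1+\alpha\xi)}\big]=\omega^2(\beta-\alpha q)-q(1+q)(1+\alpha q)>0.\tag{3}
$$
This is the only use of $q<\lambda$.

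Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,2/3]$ and $1$ on $[3/4,\infty)$. For constants $c_1,c_2\in(0,1]$, define a curve in $\mathbb C\times\mathbb R=\mathbb R^3$ by
$$
\Xi(t)=\Big(c_1\sqrt m\,\chi(t/m)\,(t/m)^\xi,\ \ c_2R\,\chi(t/t_0)\Big),
$$
with $\Xi=0$ for $t\le0$. Put
$$
p_t=\Xi(t)+\alpha(t-1)\big(\Xi(t)-\Xi(t-1)\big),\qquad v_t=-(t+1)\Xi(t+1)+2t\,\Xi(t)-(t-1)\Xi(t-1).
$$
If (SF) takes the steps $z_t=z_{t-1}-v_t$, then $x_t=\Xi(t)$, $y_t=p_t$, and $z_{t-1}=t\,\Xi(t)-(t-1)\Xi(t-1)$. All three have norm $\lesssim R$ up to time $T$.

A superscript $(3)$ denotes the last coordinate. For suitable $c_1,c_2$, the following hold for $1\le t\le T$.

- **(S1)** $v_t=0$ for $t\le m/2$. For $t\le m+1$, we have $v_t^{(3)}=0$ and $\|v_t\|,\|\Delta p_t\|\lesssim m^{-1/2}$. Also $\sum_{t\le m}\|v_t\|^2\le1$.
- **(S2)** $\|v_t\|,\|\Delta p_t\|\lesssim\nu$, and $\|\Delta v_t\|,\|\Delta p_{t+1}-\Delta p_t\|\lesssim\nu/t$.
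- **(S3)** For $t>m$, we have $v_t\ne0$ and $\langle v_t,p_t\rangle\gtrsim t\|v_t\|^2+R\,|v_t^{(3)}|$.
- **(S4)** $p_t^{(3)}\ge0$. For $t\ge t_0$, the last coordinates of $p_t$ and $z_{t-1}$ equal $c_2R$.

Indeed, the $j$th derivative of $\Xi$ has norm $\lesssim\nu t^{1-j}$ for $j\le3$, which gives (S2). For $t\le m+2$, the same bound holds with $c_1/\sqrt m$ in place of $\nu$. This gives (S1) once $c_1$ is small. Property (S4) follows from the shape of $\chi$.

For (S3), let $\Xi_1$ be the complex coordinate of $\Xi$. For $t>m$, the complex coordinates of $p_t$ and $v_t$ are
$$
\big(1+\alpha\xi+O(1/t)\big)\Xi_1(t)\qquad\text{and}\qquad-\big(\xi(1+\xi)+O(1/t)\big)\Xi_1(t)/t .
$$
By (3), they contribute $\gtrsim|\Xi_1(t)|^2/t$ to $\langle v_t,p_t\rangle$. The coordinate $v_t^{(3)}$ is nonzero only for $t\asymp T$. There $|\Xi_1|\asymp c_1R$, $|v_t^{(3)}|\lesssim c_2R/T$ and $|p_t^{(3)}|\lesssim c_2R$. Taking $c_2$ small gives (S3).

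#### Step 2: The intended trajectory

Write points as $(r,w,u)\in\mathbb R\times\mathbb R\times\mathbb R^{d'}$. The coordinate $r$ will record the learning rate, and $w$ will act as a clock.

Draw $J$ uniformly from $\{1,\dots,K\}$. Independently, draw a uniformly random orthonormal family in $\mathbb R^{d'}$ consisting of:

- chain vectors $e_{j,k}$, for $1\le j\le K$ and $1\le k\le m$;
- valley vectors $e_{0,k}$, for $1\le k\le M$, with $M$ chosen in Step 4;
- two spare vectors.

Let $g_t=v_t/\gamma_J$. Choose $A\in\mathbb R^{3\times d'}$ with orthonormal rows as follows. Its last row is $-M^{-1/2}\sum_ke_{0,k}$. Its first two rows lie in the span of the spare vectors and the $e_{J,k}$ with $k>m/2$, and they satisfy $Ae_{J,k}=g_k$ for all $k\le m$. To see that this is possible, let $Q$ be the $2\times m$ matrix formed by $g_1,\dots,g_m$. By (S1), $\|Q\|\le1$, so we may use $(I-QQ^\top)^{1/2}$ on the spare vectors.

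Let $\phi$ be the convex $C^1$ function with $\phi(6t_0)=0$ and
$$
\phi'(w)=-2+\vartheta\ln(1+w)\quad\text{on }[0,12T],
$$
extended affinely outside this interval. Then $\phi'\in[-2,-1]$.

Define $(w_t,u_t)$, for $0\le t\le T$, as the $y$-sequence of (SF) with rate $\gamma_J$ when it is fed the following gradients.

- The $u$-gradient is $0$ at $t=0$, is $e_{J,t}$ for $1\le t\le m$, and is $A^\top g_t$ for $t>m$.
- The $w$-gradient is $\mu_t=\phi'(w_t)+a_t$, where $a_t=0$ for $t\le m$ and $a_t=-\langle g_t,\Delta p_t\rangle/\Delta w_t$ for $t>m$.

The map $A$ sends the $t$th $u$-gradient to $g_t$, so $Au_t=p_t$. Only the first $m$ steps contribute to the kernel of $A$. Hence the $u$-parts of all $y$- and $z$-iterates have norm $\lesssim R+\sqrt m\lesssim R$.

We claim that
$$
\tfrac14\le\Delta w_t\le6,\qquad|a_t|\lesssim\nu\|g_t\|\lesssim\nu^2,\qquad|\Delta w_{t+1}-\Delta w_t|\lesssim1/t.\tag{4}
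$$
We have $\Delta w_1=2\gamma_J$, and for $t\ge2$ equation (2) gives
$$
\Delta w_t=-\gamma_J\Big(\alpha\mu_{t-1}+\beta\sum_{k<t}\frac{k\,\mu_k}{t(t-1)}\Big).
$$
If all earlier $\mu_k$ lie in $[-3,-1/2]$, the first bound follows. Then (S2) gives the second, and hence $\mu_t\in[-3,-1/2]$. This proves the first two bounds by induction.

Let $D_t=|\Delta w_{t+1}-\Delta w_t|$. The last display and the formula for $\phi'$ give $D_t\lesssim1/t+|\Delta a_t|$. The difference $\Delta a_t$ is zero for $t\le m$. It is $O(1/m)$ at $t=m+1$, by (S1). Afterwards it is $O(\nu^2/t+\nu^2D_{t-1})$, by (S2). So $tD_t\le O(1)+O(\nu^2)(t-1)D_{t-1}$, which proves the third bound.

#### Step 3: Supporting planes

For $m<s\le T$, define
$$
\ell_s(w,u)=\phi(w_s)+\mu_s(w-w_s)+\langle g_s,Au-p_s\rangle .
$$
For each $j$, run (SF) on $\phi$ with rate $\gamma_j$, and let $L_j\le\phi$ be the maximum of the tangents of $\phi$ at $y_0,\dots,y_m$. The functions $L_j$ are not random. For $j=J$, the points of tangency are $w_0,\dots,w_m$. We prove three facts.

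- **(K1)** $\ell_s(w_s,u_s)=\phi(w_s)$, and $\ell_s(w_t,u_t)<\phi(w_t)$ for $0\le t\le T$ with $t\ne s$.
- **(K2)** $\ell_s(w,u)\le\phi(w)+\langle g_s,Au\rangle-\frac12\langle g_s,p_s\rangle$ for all $(w,u)$.
- **(K3)** $L_J(w_t)+\langle e_{J,k},u_t\rangle<\phi(w_t)$ for all $k$ and all $m<t\le T$.

Write $B_\phi(w,w')=\phi(w)-\phi(w')-\phi'(w')(w-w')$.

*Proof of (K1).* We have $\phi(w_t)-\ell_s(w_t,u_t)=B_\phi(w_t,w_s)-E(t)$, where
$$
E(t)=a_s(w_t-w_s)+\langle g_s,p_t-p_s\rangle .
$$
Let $\Sigma=\sum_k|t-k|/(k+1)$, summed over the integers $k$ between $s$ and $t$ inclusive. The choice of $a_s$ gives $E(s)=E(s-1)=0$. By (4) and (S2), the second difference of $E$ at $k$ is $O(\nu^2/k)$. Summing twice gives $|E(t)|\lesssim\nu^2\Sigma$.

On the other hand, $B_\phi(w_t,w_s)$ is the integral of $\vartheta|w_t-w|/(1+w)$ between $w_s$ and $w_t$. Splitting this integral at the points $w_k$ and using (4) gives $B_\phi(w_t,w_s)\gtrsim\vartheta\Sigma$. Since $\nu^2/\vartheta$ is small, (K1) follows.

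*Proof of (K2).* On $[0,2w_s]$ we have $\phi''\ge\varrho:=\vartheta/(1+12s)$. By (4), $|a_s|\le\varrho w_s$. So the concave function $a_s(w-w_s)-B_\phi(w,w_s)$ attains its global maximum in that interval. The maximum is at most
$$
a_s^2/(2\varrho)\lesssim(\nu^2/\vartheta)\,s\|g_s\|^2 .
$$
By (S3), this is at most $\frac12\langle g_s,p_s\rangle$, which is (K2).

*Proof of (K3).* Let $n=t-m$. As in (K1),
$$
\phi(w_t)-L_J(w_t)=B_\phi(w_t,w_m)\gtrsim\vartheta n^2/t .
$$
By (2), (S1) and (S2), $\langle e_{J,k},u_t\rangle\le-\alpha+O(n\nu/\sqrt m)$. If $n\le m$, then $\alpha+\vartheta n^2/t\gtrsim n\sqrt{\vartheta/m}$ by the AM–GM inequality. If $n>m$, then $\vartheta n^2/t\ge\vartheta n/2$, while $n\nu/\sqrt m\le n\nu^2$. In both cases (K3) follows because $\nu^2/\vartheta$ is small.

#### Step 4: The function

Choose the following parameters, the same for every $J$.

- Take $\rho\ge R$ with $\rho\lesssim R$, such that the $u$-parts of all intended $y$- and $z$-iterates have norm at most $\rho/2$.
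- Take $M=C_1N$, where the integer constant $C_1\ge2$ is so large that $3\rho\,|g_s^{(3)}|/\sqrt{C_1}\le\frac14\langle g_s,p_s\rangle$ for $m<s\le T$. This is possible by (S3).
- Take $\epsilon$ between $c_2R/(4\sqrt M)$ and $c_2R/(2\sqrt M)$, different from each of the finitely many values $-\phi(w_t)$.

Let $\psi_j(r)=\gamma_jr-\gamma_j^2/2$ and $\psi=\max\{0,\psi_1,\dots,\psi_K\}$. Define $F$ as the maximum of the following convex pieces.

| Piece | Formula |
|---|---|
| floor | $-\epsilon$ |
| start | $\theta\psi(r)+\phi(0)-2w-r+1/2$ |
| clock | $\theta\psi(r)+\phi(w)-4(m+1)\delta$ |
| wall | $\theta\psi(r)+[\phi(w)]_++2(\Vert u\Vert-\rho)$ |
| link $(j,k)$ | $\theta\psi_j(r)+L_j(w)+\langle e_{j,k},u\rangle-4k\delta$ |
| valley $k$ | $\theta\psi(r)+\langle e_{0,k},u\rangle-4k\delta$ |
| spiral $s$ | $\theta\psi(r)+\ell_s(w,u)$ |

Let $f$ be the convolution of $F$ with a smooth radial probability density supported in a ball of radius $\varsigma$. We choose $\theta$, then $\delta$, then $\varsigma$, each positive and sufficiently small. The conditions on them do not depend on the random orthonormal family, so one choice serves all instances.

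Every piece is $4$-Lipschitz. Hence $f$ is convex, infinitely differentiable and $4$-Lipschitz, and $f\ge F\ge-\epsilon$. Wherever $F$ is affine on a ball of radius $2\varsigma$, the functions $f$ and $F$ have the same value and gradient at its center.

#### Step 5: Proof of (a)

Let $t_1$ be the first time with $\phi(w_t)<-\epsilon$. By (4),
$$
t_0<t_1\le4(6t_0+\epsilon)+1\le\beta T .
$$
We show by induction that the run on $f$ with rate $\gamma_J$ follows the intended trajectory up to time $t_1$.

At $t=0$, the start piece is the unique maximizer, and its gradient is $(-1,-2,0)$. From then on $r=\gamma_J+O(\theta T)$, so $\psi=\psi_J>\psi_j$ locally for all $j\ne J$. In the comparisons below we drop the common term $\theta\psi$.

For $1\le t<t_1$, the floor, start and wall pieces are strictly below $\phi(w_t)$. So are the valley pieces. Indeed, $\langle e_{0,k},u_t\rangle=-p_t^{(3)}/\sqrt M$. By (S4), this is at most $0<\phi(w_t)$ for $t<t_0$, and at most $-2\epsilon$ afterwards.

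For $1\le t\le m$, link $(J,t)$ has value $\phi(w_t)-4t\delta$ and is the unique maximizer:

- the clock and the later links of chain $J$ have larger offsets;
- the earlier links have $\langle e_{J,k},u_t\rangle\le-\alpha$;
- the links of other chains lose $\theta(\psi_J-\psi_j)$;
- the spiral pieces are lower by (K1).

For $m<t<t_1$, spiral piece $t$ is the unique maximizer. This follows from (K1), (K3), and $\langle e_{j,k},u_t\rangle=0$ for $j\notin\{0,J\}$.

In each case the maximizer is locally affine and has the intended $(w,u)$-gradient. This completes the induction.

At time $t_1$, the same comparisons show that the start, clock, link and spiral pieces are at most $\phi(w_{t_1})<-\epsilon$. Consider the segment from $y_{t_1}$ to $z:=z_{t_1-1}$. By (2), $w$ increases along it by
$$
\gamma_J\beta\sum_{k<t_1}\frac k{t_1}|\mu_k|\gtrsim T,
$$
while $u$ moves by at most $\rho\lesssim\nu T$ and $r$ by $O(\theta T)$. These pieces have $w$-slope at most $-1/2$, so they decrease along the segment. On the segment, the wall is at most $-\rho$, and the valley pieces are at most $-2\epsilon$ by (S4). Hence $f=-\epsilon$ on the segment, and $f^\star=-\epsilon$.

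All later gradients vanish, because by induction $y_t=z+(t_1/t)(y_{t_1}-z)$ stays on the segment. Finally,
$$
x_T=z+\frac{t_1}{\beta T}(y_{t_1}-z)
$$
also lies on the segment. This proves (a).

#### Step 6: Proof of (b)

Treat the algorithm's output as query $N+1$. We first run the algorithm against a simulated oracle that does not depend on $J$.

At a query $(r,w,u)$, this oracle *opens* the first unopened valley vector. It also opens the first unopened vector, if one remains, in each of the two chains whose rates are closest to $r$. It answers using the smoothed maximum of the floor, start, clock and wall pieces and of the link and valley pieces whose vectors are open.

Define two events for the simulated interaction.

- $\mathcal E_1$: every query with $\|u\|\le3\rho$ has $|\langle e,u\rangle|\le\delta$ for each vector $e$ of the family that was not open before that query.
- $\mathcal E_2$: at most $m/2$ vectors of chain $J$ are ever opened.

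Let $n_0=Km+M+2$. Given the past, each unopened vector is uniform on the unit sphere orthogonal to the open ones. So $\mathbb E\langle e,u\rangle^2\le9\rho^2/(d'-n_0)$ when $\|u\|\le3\rho$. By Markov's inequality and a union bound, $\Pr(\mathcal E_1^c)\le1/10$ for large $d'$.

At most $2(N+1)\le4N$ chain vectors are opened, independently of $J$. Hence $\Pr(\mathcal E_2^c)\le8N/(Km)\le2/5$.

On $\mathcal E_1\cap\mathcal E_2$, we claim that at every query each omitted piece is at least $\delta$ below some included piece. If $\|u\|>3\rho$, the wall exceeds every omitted piece by at least $\rho$, where we use (K2) for the spiral pieces. If $\|u\|\le3\rho$, there are three cases.

1. *The valley and the two closest chains.* Each unopened piece is at least $2\delta$ below the piece just opened in the same family, by $\mathcal E_1$ and the offsets $4k\delta$.

2. *The other chains.* Let $\varkappa$ be the smallest spacing in $\Gamma$. Among any three rates, two lie on the same side of $r$. Since $\psi_j=r^2/2-(r-\gamma_j)^2/2$, these chains have $\psi_j\le\psi-\varkappa^2/2$. For small $\delta$, their unopened links are therefore at least $\delta$ below the clock piece.

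3. *The spiral pieces.* By both events, the first two coordinates of $Au$ have norm at most $\delta\sqrt{m+2}$. At most $N$ valley vectors were open before the query, so $|(Au)^{(3)}|\le3\rho/\sqrt{C_1}+\delta\sqrt M$. By (K2) and the choice of $C_1$,
$$
\ell_s(w,u)\le\phi(w)-\tfrac14\langle g_s,p_s\rangle+\delta\big(\sqrt{m+2}+\sqrt M\big).
$$
For small $\delta$, the spiral piece is thus at least $\delta$ below the clock piece.

With $\varsigma<\delta/8$, the true and simulated oracles therefore give the same answers. By induction, the two interactions coincide on $\mathcal E_1\cap\mathcal E_2$, which has probability at least $1/2$.

At the output, either $\|u\|>3\rho$ and the wall is positive, or the newly opened valley piece is at least $-(4M+1)\delta\ge-\epsilon/2$. In both cases,
$$
f(\hat x)-f^\star\ge\epsilon/2\gtrsim R/\sqrt N\asymp S^{q-1/2}\sqrt{T/N}.
$$
Undoing the normalization of Step 0 proves (b). ∎
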